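\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\DontPrintSemicolon

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\Pexp}{\mathcal{P}_{\exp}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\uP}{\underline{P}}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\elf}{\texttt{EL-F}}
\newcommand{\crad}{C_{\mathrm{rad}}}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
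\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Is Reliability Free in Scale-Free Bandits?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the reward family of a bandit is known, lighter regret tails are paid for with larger expected regret. When the reward scale is unknown, every consistent policy already has super-logarithmic regret, and the \elf{} policy of Gupta, Sethi and Agrawal attains any such rate with super-polynomial tails. This suggests that reliability is free. We ask whether every consistent scale-free policy can in fact be matched by a reliable one on all instances at once. First, the answer is yes when the suboptimal arms come from a \emph{tame} family, such as a smooth parametric family, the light-tailed laws on the integers, or the H\"older densities. There, every policy is beaten by an unbounded factor on every instance with a unique best arm, by \elf{} with a data-driven schedule. Second, the answer is no in general. We construct a policy that meets the expected-regret guarantee of \elf{} and that no consistent policy improves by a constant factor on all instances. Any policy with super-polynomial tails loses to it by an unbounded factor on some bounded instance, along a sequence of horizons. Third, for every integer $\gamma\ge1$, the worst-case price of regret tails $T^{-\gamma}$ is exactly a factor $\gamma$. For Borel families of bounded densities there is nothing in between: the price is $0$ if the family is tame and $\gamma$ otherwise. In particular, it is $0$ for H\"older densities and $\gamma$ for continuous ones.
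\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner repeatedly picks one of $K\ge2$ arms and receives a reward drawn from the law of that arm. An instance is a vector $\uP=(P_1,\dots,P_K)$ of laws, with means $m(P_i)$, best mean $m^*$ and gaps $\Delta_i=m^*-m(P_i)$. If $N_i(T)$ counts the pulls of arm $i$ in the first $T$ rounds, the pseudo-regret is $R(T)=\sum_i\Delta_iN_i(T)$. We write $\Reg^\pi_{\uP}(T)$ for its expectation under a policy $\pi$. This paper compares that expectation with the probability $\PP[R(T)\ge cT]$ of a catastrophic run.

For a known exponential family, the two are in conflict. The smallest expected regret of a consistent policy is an explicit multiple of $\log T$ \citep{LR85,BK96}. \citet{FG25} show that policies attaining it can fail with probability about $1/T$. They also show that multiplying the exploration rate of $\kl$-UCB by $\gamma$ lowers this probability to $T^{-\gamma}$, at $\gamma$ times the regret.

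The picture changes when the reward scale is unknown. A policy that is consistent on all light-tailed laws has $\Reg^\pi_{\uP}(T)/\log T\to\infty$ on every instance with a suboptimal arm, and every rate $g(T)=\omega(\log T)$ is attainable \citep{ANKJ21,HS23}. \citet{GSA26} attain each such rate \emph{reliably}. Their policy \elf{} gives every arm at least $g(t)$ pulls, as in the $g$-Forcing policy of \citet{CK20}, and otherwise follows an empirical-likelihood (EL) index. Its expected regret is at most $g(T)\sum_i\Delta_i+\mathcal O(1)$, and its regret tails decay faster than any polynomial.

It is tempting to conclude that the conflict has disappeared. Given any scale-free policy, choose $g$ between $\log T$ and the regret of that policy; then \elf{} is reliable and also has smaller regret. However, this $g$ depends on the instance, which the learner does not know. The argument therefore leaves the following question open.
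\begin{quote}
Can every scale-free policy be replaced by a reliable one whose expected regret is no larger, on all instances at once?
\end{quote}
We show that the answer depends on a compactness property of the family $\F$ containing the laws of the suboptimal arms. Call $\F$ \emph{tame} if it is a countable union of sets that have finite $\kl$ covers at every precision.

\paragraph{Contributions.}
\begin{itemize}
\item \emph{Reliability is free on tame families.} For every scale-free $\pi$ and tame $\F$, there is one policy $\pi'$ with super-polynomial tails such that
\[
\Reg^{\pi'}_{\uP}(T)=\mathcal O\Big(\sqrt{\Reg^\pi_{\uP}(T)\log T}\Big)=o\big(\Reg^\pi_{\uP}(T)\big)
\]
whenever the best arm is unique and the other arms lie in $\F$ (Theorem~\ref{thm:tame}). The policy is \elf{} with a data-driven schedule. Deterministic schedules do not suffice (Remark~\ref{rem:false}).

\item \emph{A general upper bound.} For each integer $\gamma$, every scale-free policy can be given tails $T^{-\gamma+o(1)}$ at no more than $\gamma+o(1)$ times its regret, on every instance (Theorem~\ref{thm:upper}).

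\item \emph{A matching lower bound.} There is a policy $\pi^\star$, with the same expected-regret guarantee as \elf{}, for which the factor $\gamma$ cannot be reduced (Theorem~\ref{thm:lower}). The case $\gamma=\infty$ answers the question negatively. The case $\gamma=1$ shows that a scale-free policy can have an unimprovable leading constant, even though the Lai--Robbins constant is infinite.

\item \emph{A dichotomy.} For Borel families of bounded densities, the lower bound holds exactly when the family is not tame (Corollary~\ref{cor:dich}).
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llcl@{}}
\toprule
Ambient class & Regret compared on & Price & Source\\
\midrule
known exponential family & that family & $\gamma$ & \citet{FG25}\\
all light-tailed laws & one fixed instance & $0$ & from \citet{GSA26}\\
\midrule
all light-tailed laws & any tame family & $0$ & Theorem~\ref{thm:tame}\\
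all light-tailed laws & continuous densities & $\gamma$ & Corollary~\ref{cor:dich}\\
all light-tailed laws & all instances & $\gamma$ & Corollary~\ref{cor:dich}\\
\bottomrule
\end{tabular}
\caption{The factor in expected regret paid for tails $T^{-\gamma}$, for integer $\gamma\ge1$ (Definition~\ref{def:price}). A price of $0$ means that regret can be reduced by an arbitrarily large factor at the same time.}
\label{tab}
\end{table}

\noindent\textbf{Organization.} Table~\ref{tab} places the results next to earlier ones. Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:false} shows why deterministic schedules fail, which leads to the algorithm of Section~\ref{sec:alg}. Sections~\ref{sec:tame} and~\ref{sec:price} contain the main results. Appendix~\ref{app:related} discusses related work, and Appendix~\ref{app:proofs} contains the full proofs.

\section{Preliminaries}\label{sec:prelim}

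\paragraph{Bandit conventions.} Let $\Pexp$ be the set of laws on $\mathbb R$ whose moment generating function is finite near the origin. Instances belong to $\Pexp^K$. Policies are anytime and may be randomized. Each arm $i$ carries an independent i.i.d.\ stack $X_{i,1},X_{i,2},\dots$, whose entries are revealed in order, and $\hat m_{i,n}$ is the mean of the first $n$ entries. We write $\Delta=\sum_i\Delta_i$, and $\Delta_{\min}$ for the smallest positive gap. Throughout, $g$ is an arbitrary non-decreasing function with $g(t)=\omega(\log t)$ and $0\le g(t)\le\log^2t$. The upper bound is harmless, since a smaller $g$ only strengthens our statements.

\paragraph{Reliability and its price.} A policy is \emph{scale-free} if $\Reg^\pi_{\uP}(T)=o(T^a)$ for every $a>0$ and every $\uP\in\Pexp^K$. For $\gamma\in[1,\infty)$, it is \emph{$\gamma$-reliable} if it is scale-free and
\[
\PP_{\uP}[R(T)\ge cT]\le T^{-\gamma+o(1)}\qquad\text{for every }\uP\in\Pexp^K\text{ and }c>0.
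\]
It is \emph{reliable}, or $\infty$-reliable, if this holds for every finite $\gamma$. By Markov's inequality, every scale-free policy is $1$-reliable.

\begin{definition}[Price of reliability]\label{def:price}
For a set $\I$ of instances, each with a suboptimal arm, let
\[
\rho_\gamma(\I)=\sup_{\pi\text{ scale-free}}\ \ \inf_{\pi'\ \gamma\text{-reliable}}\ \ \sup_{\uP\in\I}\ \ \limsup_{T\to\infty}\frac{\Reg^{\pi'}_{\uP}(T)}{\Reg^{\pi}_{\uP}(T)}.
\]
\end{definition}

Both policies must keep their guarantees on all of $\Pexp^K$; only the comparison is restricted to $\I$. For nonempty $\F\subseteq\Pexp$, let $\I(\F)$ be the set of instances with a unique optimal arm and all other laws in $\F$. The optimal arm may have any law in $\Pexp$.

\paragraph{Tame families.} A set $\F\subseteq\Pexp$ is \emph{coverable} if, for each $\epsilon>0$, there is a finite $\mathcal Q\subset\Pexp$ such that $\min_{Q\in\mathcal Q}\kl(P,Q)\le\epsilon$ for all $P\in\F$. It is \emph{tame} if it is a countable union of coverable sets. For $B\in\mathbb N$, let $\D_B\subset L^1[0,1]$ be the set of probability densities bounded by $B$, and let $\D=\bigcup_B\D_B$. We identify densities with their laws.

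\begin{lemma}\label{lem:examples}
The following families are tame:
\begin{enumerate}
\item[(i)] $\{P_\theta:\theta\in\Theta\}\subset\Pexp$, if $\Theta\subseteq\mathbb R^d$ is open and $\kl(P_{\theta'},P_\theta)\to0$ as $\theta'\to\theta$;
\item[(ii)] all laws in $\Pexp$ supported on the integers;
\item[(iii)] every $L^1$-compact subset of $\D_B$, and hence the set of all H\"older densities on $[0,1]$.
\end{enumerate}
Neither $\D_2$ nor the set of continuous densities on $[0,1]$ is tame.
\end{lemma}

Countable unions of tame families are tame. Thus a single tame family contains all the Gaussian, exponential and Beta laws in the experiments of \citet{GSA26}.

Our only information about an arbitrary policy comes from the next lemma. It is a tail version of the $\omega(\log T)$ lower bound, and uses the same contamination argument.

\begin{lemma}[No arm is starved]\label{lem:starve}
Let $\pi$ be $\gamma$-reliable, with $\gamma<\infty$. For every $\uP\in\Pexp^K$, every arm $i$ and every $M<\infty$,
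\[
\PP_{\uP}[N_i(T)\le M\log T]\le T^{-\gamma+o(1)}.
\]
In particular, $\Reg^\pi_{\uP}(T)=\omega(\log T)$ if $\uP$ has a suboptimal arm.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prelim}.

\paragraph{The EL index.} Fix a radius $\crad\ge0$. The index $U_{i,n}$ is the maximum of $\sum_{s\le n}w_sX_{i,s}$ over probability vectors $w$ with $-\sum_s\log(nw_s)\le\crad$. We need two facts from \citet[Remark~4.1 and the proof of Theorem~6.1]{GSA26}. For $P_i\in\Pexp$ and $\epsilon>0$, there are $A,c>0$ such that for all $n$,
\begin{equation}\label{eq:index}
\hat m_{i,n}\le U_{i,n}\le\max_{s\le n}X_{i,s},\qquad \PP[U_{i,n}\ge m(P_i)+\epsilon]\le Ae^{-cn}.
\end{equation}
The reader may take $\crad=0$, in which case $U_{i,n}=\hat m_{i,n}$ and the second fact is Chernoff's bound.

\section{A false start: slowing down the schedule}\label{sec:false}

The argument in the introduction extends from one instance to almost every instance. Fix a scale-free $\pi$ and a prior on instances with a suboptimal arm. By Lemma~\ref{lem:starve}, there are $T_1<T_2<\cdots$ such that, with prior probability at least $1-2^{-k}$, we have $\Reg^\pi_{\uP}(T)\ge k^2\log T$ for all $T\ge T_k$. Let $g(t)=\min\{k\log t,\log^2t\}$ on $[T_k,T_{k+1})$. By the Borel--Cantelli lemma, \elf{} with this schedule has regret $o(\Reg^\pi_{\uP}(T))$ on almost every instance. The exceptional set cannot be removed, even when all rewards are deterministic.

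\begin{remark}\label{rem:false}
For $x\in(0,1]$, let $h_x(t)$ be the number of ones among the first $\lceil\log t\rceil$ digits of the non-terminating binary expansion of $x$. Then $h_x(t)\to\infty$ for every $x$, and a suitable $x$ makes the divergence as slow as we like.

Consider the policy $\pi$ that sets aside $\lceil\log t\rceil$ samples of arm $1$ and otherwise runs \elf{} with the following schedule: $G(t)=h_x(t)\log t$ if these samples all equal the same $x\in(0,1]$, and $G(t)=\log^2t$ if not. Fix $M$ and $\eta\in(0,1)$. Only finitely many atoms of $P_1$ have mass above $\eta$, so for large $t$,
\[
\PP[G(t)\le M\log t]\le\sum_{x:\,h_x(t)\le M}P_1(\{x\})^{\lceil\log t\rceil}\le\eta^{\log t-1}.
\]
By Lemma~\ref{lem:schedule}(a) below, $\pi$ is scale-free. On the instance $(\delta_x,\delta_0,\dots,\delta_0)$, its regret is $\mathcal O(h_x(T)\log T)$. With a deterministic schedule $g$, the regret of \elf{} on this instance is $x\,r(T)$, where $r(T)=\omega(\log T)$ does not depend on $x$. Hence, for every $g$, there is an $x$ at which \elf{} loses to $\pi$ by a factor tending to infinity.
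\end{remark}

To compete with every policy, the schedule must therefore depend on the data.

\section{Algorithm}\label{sec:alg}

All our constructions are instances of Algorithm~\ref{alg}. It modifies \elf{} in two ways. The schedule $G(t)$ is random, and a sparse set of \emph{pilot} rounds may be spent on choosing it. The remaining rounds are called \emph{main} rounds. Pilot and main pulls draw from independent stacks, which does not change the law of the interaction.

\begin{algorithm}[h]
\caption{\elf{} with a data-driven schedule}\label{alg}
\KwIn{a deterministic set of pilot rounds of density zero, a pilot rule, and a rule for $G$ with $0\le G(t)\le\bar g(t)$, where $\bar g(t)=o(t)$ is deterministic and non-decreasing}
\For{$t=1,2,\dots$}{
\uIf{$t$ is a pilot round}{follow the pilot rule\;}
\uElseIf{some arm has fewer than $\max\{1,G(t)\}$ main samples}{pull an arm with the fewest main samples (a \emph{forced} pull)\;}
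\Else{pull an arm with the largest EL index, computed from its main samples\;}
}
\end{algorithm}

In each main round, $G(t)$ must be computable from past observations and internal randomness. It need not be monotone. Reliability only requires that $G(t)$ is rarely of order $\log t$.

\begin{lemma}\label{lem:schedule}
Fix $\uP\in\Pexp^K$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $\PP[G(t)\le M\log t]\le t^{-\omega(1)}$ for every $M$. In this case, let $\gamma\in[1,\infty)$ be arbitrary.
\item[(b)] $G$ is independent of the main stacks, $G(t)\ge\log t$ for all $t$ beyond a deterministic time, and $\PP[G(t)\le M\log t]\le t^{-\gamma+o(1)}$ for every $M$, where $\gamma\in[1,\infty)$.
\end{enumerate}
Then $\PP[R(T)\ge cT]=\mathcal O(T^{-\gamma})$ for every $c>0$, and the expected regret of the main rounds is at most $\Delta\,\E[\max_{t\le T}G(t)]+\mathcal O(1)$.
\end{lemma}

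\begin{proofsketch}
We use the decomposition of \citet{GSA26}. An unforced suboptimal pull requires an overestimate of that arm, or an underestimate of an optimal arm from at least $G(t)$ samples. In case (b), independence supplies an extra polynomial factor, which makes the errors summable even for $\gamma=1$. See Appendix~\ref{app:prelim}.
\end{proofsketch}

\section{Reliability Is Free on Tame Families}\label{sec:tame}

\begin{theorem}[Speed-up]\label{thm:tame}
Let $\F$ be tame and let $\pi$ be any scale-free policy. There is an instance $\pi'$ of Algorithm~\ref{alg}, without pilot rounds, with the following properties.
\begin{enumerate}
\item[(i)] It is reliable, and $\Reg^{\pi'}_{\uP}(T)\le g(T)\Delta+\mathcal O(1)$ for every $\uP\in\Pexp^K$.
\item[(ii)] For every $\uP\in\I(\F)$,
\[
\Reg^{\pi'}_{\uP}(T)=\mathcal O\Big(\sqrt{\Reg^\pi_{\uP}(T)\log T}\Big)=o\big(\Reg^\pi_{\uP}(T)\big).
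\]
\end{enumerate}
Consequently, $\rho_\gamma(\I(\F))=0$ for every $\gamma\in[1,\infty]$.
\end{theorem}

\begin{proofsketch}
We need to learn how much $\pi$ explores, but running $\pi$ even once would cost more than we can afford. We therefore simulate it, with real samples for the most-pulled arm and synthetic samples for all other arms. Suppose $\pi$ makes about $j\log s$ suboptimal pulls by time $s$ on the true instance. Then, at some point of a finite $\kl$ cover, it explores this little with probability at least of order $s^{-1/4}$, which the simulation detects. For fixed $j$, Lemma~\ref{lem:starve} bounds the same probability by $s^{-1+o(1)}$. So the least detected level $J(t)$ diverges, yet is at most of order $\Reg^\pi_{\uP}(t)/\log t$. We force $\sqrt{J(t)}\log t$ pulls. The full proof is in Appendix~\ref{app:tame}.
\end{proofsketch}

The theorem assumes nothing about the form of $\pi$, and it can be applied again to $\pi'$. Thus every scale-free policy starts an infinite chain of reliable policies, each better than the last by an unbounded factor throughout $\I(\F)$.

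\section{Characterization of the Price}\label{sec:price}

Without a finite cover, we can still run $\pi$ on real samples. This gives an upper bound on all instances.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\pi$ be scale-free and let $\gamma\ge1$ be an integer. There is a $\gamma$-reliable instance $\pi'$ of Algorithm~\ref{alg} such that $\Reg^{\pi'}_{\uP}(T)\le(\gamma+o(1))\,\Reg^\pi_{\uP}(T)$ for every $\uP\in\Pexp^K$.
\end{theorem}

\begin{proofsketch}
The pilot runs $\gamma$ independent copies of $\pi$. The schedule is of order $\log t$ only if every copy starves some arm. See Appendix~\ref{app:upper}.
\end{proofsketch}

Our main result is that the factor paid by this simple construction is optimal. Recall that a subset of a Polish space is \emph{analytic} if it is a continuous image of a Polish space. All Borel sets are analytic.

\begin{theorem}[Lower bound]\label{thm:lower}
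Let $\F\subseteq\D$ be analytic in $L^1[0,1]$ and not tame, and let $\phi:\mathbb N\to\mathbb N$ satisfy $\phi(T)\ge T$. There is an instance $\pi^\star$ of Algorithm~\ref{alg} with the following properties.
\begin{enumerate}
\item[(i)] $\Reg^{\pi^\star}_{\uP}(T)\le g(T)\Delta+\mathcal O(1)$ for every $\uP\in\Pexp^K$. In particular, $\pi^\star$ is scale-free.
\item[(ii)] For every $\gamma\in[1,\infty]$ and every $\gamma$-reliable policy $\pi'$, there is a bounded instance $\uP\in\I(\F)$ with
\[
\limsup_{T\to\infty}\ \min_{T\le T'\le\phi(T)}\ \frac{\Reg^{\pi'}_{\uP}(T')}{\Reg^{\pi^\star}_{\uP}(T')}\ \ge\ \gamma.
\]
\end{enumerate}
\end{theorem}

\begin{proofsketch}
A family that is not tame contains sequences $p_k$ that converge weakly, but not in $L^1$, to a density $q$. An example is $p_k(x)=q(x)+u\sin(2\pi kx)$. Such a sequence has an entropy gap $\kappa=\lim\int p_k\log p_k-\int q\log q>0$, and this gap plays the part of the Lai--Robbins divergence.

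On one side, the $p_k$ are asymptotically at $\kl$ distance at least $\kappa$ from \emph{every} fixed law. So during an epoch reserved for $p_k$, the policy $\pi^\star$ can safely cut back exploration if $\kappa^{-1}\log t$ samples look like $p_k$. On the other side, a $\gamma$-reliable policy almost never explores so little near $q$, by Lemma~\ref{lem:starve}. It needs $\gamma\kappa^{-1}\log t$ samples to tell $p_k$ from there. Baire's theorem gives one density at which this happens in infinitely many epochs. The full proof is in Appendix~\ref{app:lower}.
\end{proofsketch}

\begin{corollary}[Exact price and dichotomy]\label{cor:dich}
Let $\gamma\in\{1,2,\dots\}\cup\{\infty\}$. On the set of all instances with a suboptimal arm, $\rho_\gamma=\gamma$. For every nonempty analytic $\F\subseteq\D$,
\[
\rho_\gamma(\I(\F))=\begin{cases}0&\text{if $\F$ is tame,}\\ \gamma&\text{otherwise.}\end{cases}
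\]
In particular, the price is $0$ for the H\"older densities and $\gamma$ for the continuous densities.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:tame}, \ref{thm:upper} and~\ref{thm:lower} with Lemma~\ref{lem:examples}. For the first claim, take $\F=\D_2$. The continuous densities form an analytic set, since they are a Polish space under the uniform norm and embed continuously in $L^1$.
\end{proof}

The loss in Theorem~\ref{thm:lower} persists over infinitely many windows of any prescribed length. For the instances used in its proof, it cannot be made to hold at all large horizons.

\begin{proposition}\label{prop:liminf}
Let $\pi$ be scale-free. Fix $B$ and the laws of all arms except arm $2$, with one of their means larger than $1$. There is a deterministic schedule for which $\liminf_T\Reg^{\elf}_{\uP}(T)/\Reg^\pi_{\uP}(T)=0$ whenever $P_2\in\D_B$.
\end{proposition}

The proof is in Appendix~\ref{app:liminf}.

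\section{Conclusion \& Discussion}

Not knowing the reward scale removes the conflict between expected regret and regret tails on every tame family. It does not remove the conflict on the full light-tailed class, where tails $T^{-\gamma}$ cost the same factor $\gamma$ as in a known exponential family. Forced exploration with a data-driven schedule attains the price in both cases.

These results are asymptotic, and the policies are existence constructions that we do not propose for practical use. Three cases remain unresolved. For non-integer $\gamma$, we only obtain $\gamma\le\rho_\gamma\le\lceil\gamma\rceil$ on the full class. Theorem~\ref{thm:tame}(ii) assumes a unique optimal arm. Finally, we prove that tameness is necessary only among bounded densities, and the criterion for general families may be different.

\begin{thebibliography}{99}\small
\bibitem[Ashutosh et~al.(2021)]{ANKJ21} K.~Ashutosh, J.~Nair, A.~Kagrecha and K.~Jagannathan. Bandit algorithms: Letting go of logarithmic regret for statistical robustness. \emph{AISTATS}, 2021.
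\bibitem[Baudry et~al.(2021)]{BSM21} D.~Baudry, P.~Saux and O.-A. Maillard. From optimality to robustness: Adaptive re-sampling strategies in stochastic bandits. \emph{NeurIPS}, 2021.
\bibitem[Blum(1967)]{B67} M.~Blum. A machine-independent theory of the complexity of recursive functions. \emph{J. ACM}, 14, 1967.
\bibitem[Burnetas and Katehakis(1996)]{BK96} A.~N. Burnetas and M.~N. Katehakis. Optimal adaptive policies for sequential allocation problems. \emph{Adv. Appl. Math.}, 17, 1996.
\bibitem[Cowan and Katehakis(2020)]{CK20} W.~Cowan and M.~N. Katehakis. Exploration--exploitation policies with almost sure, arbitrarily slow growing asymptotic regret. \emph{Probab. Engrg. Inform. Sci.}, 34, 2020.
\bibitem[Fan and Glynn(2025)]{FG25} L.~Fan and P.~W. Glynn. The fragility of optimized bandit algorithms. \emph{Oper. Res.}, 2025.
\bibitem[Genalti and Metelli(2026)]{GM26} G.~Genalti and A.~M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.
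\bibitem[Gupta et~al.(2026)]{GSA26} P.~Gupta, A.~Sethi and S.~Agrawal. Reliable scale-free bandits via empirical likelihood. arXiv:2610.18055, 2026.
\bibitem[Hadiji and Stoltz(2023)]{HS23} H.~Hadiji and G.~Stoltz. Adaptation to the range in $K$-armed bandits. \emph{JMLR}, 24, 2023.
\bibitem[Hoeffding(1965)]{H65} W.~Hoeffding. Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.}, 36, 1965.
\bibitem[Kechris(1995)]{K95} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem[Lai and Robbins(1985)]{LR85} T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.}, 6, 1985.
\bibitem[Le~Cam(1953)]{L53} L.~Le~Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{Univ. California Publ. Statist.}, 1, 1953.
\bibitem[Panda and Agrawal(2026)]{PA26} S.~Panda and S.~Agrawal. Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876, 2026.
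\bibitem[Salomon and Audibert(2011)]{SA11} A.~Salomon and J.-Y. Audibert. Deviations of stochastic bandit regret. \emph{ALT}, 2011.
\bibitem[Simchi-Levi et~al.(2023)]{SZZ23} D.~Simchi-Levi, Z.~Zheng and F.~Zhu. Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv preprint, 2023.
\bibitem[Visintin(1984)]{V84} A.~Visintin. Strong convergence results related to strict convexity. \emph{Comm. Partial Differential Equations}, 9, 1984.
\bibitem[Yang and Barron(1999)]{YB99} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27, 1999.
\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Scale-free policies.} \citet{ANKJ21} and \citet{HS23} prove the $\omega(\log T)$ lower bound and show that every super-logarithmic rate is attainable; see also \citet{BSM21}. \citet{CK20} observe that their own family has no best member, because $g$ can always be slowed down. \citet{HS23} and \citet{GM26} trade instance-dependent regret against worst-case regret. The upper bounds in these works use one growth rate for all instances. To our knowledge, none of them asks whether an arbitrary policy, whose rate may vary with the instance, can be improved everywhere.

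\paragraph{Regret tails.} \citet{SA11} show that anytime policies cannot in general have the light tails available to policies that know the horizon. \citet{FG25} and \citet{SZZ23} quantify the conflict between expectation and tails, and \citet{PA26} study the tails of optimal policies for generic reward classes. The closest work to ours is \citet{GSA26}. Algorithm~\ref{alg} is their policy with a random schedule, and Lemma~\ref{lem:schedule} adapts their analysis.

\paragraph{Tools and analogies.} The change of measure is that of \citet{LR85}. Covers in $\kl$ divergence are used by \citet{YB99}, and our histogram test is analyzed by the method of types \citep{H65}. It is classical that a strictly convex functional detects a failure of strong convergence \citep{V84}. The name ``speed-up'' comes from the theorem of \citet{B67} on computable functions with no fastest program. The exceptional null sets of Section~\ref{sec:false} resemble those in the theory of superefficiency \citep{L53}.

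\section{Deferred proofs}\label{app:proofs}

We repeatedly use the following observation. The event $\{N_i(T)\le n\}$ depends on the stack of arm $i$ only through its first $n$ entries, since the decision to make pull $n+1$ precedes the reward of that pull.

\subsection{Preliminary lemmas}\label{app:prelim}

For a bounded density $p$, let $H(p)=\int p\log p$. The function $x\log x$ is continuous on $[0,B]$, so for each $\epsilon>0$ there is $A$ with $|x\log x-y\log y|\le\epsilon+A|x-y|$ on that interval. Hence $H$ is bounded and uniformly continuous on $\D_B$ in the $L^1$ norm.

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
A compact set of laws is coverable if, for every $\epsilon>0$, each of its points has a neighbourhood on which $\kl(\cdot,Q)\le\epsilon$ for some $Q\in\Pexp$. Part (i) follows by exhausting $\Theta$ with compact sets.

For (ii), the sets $\F_j=\{p:\sum_{x\in\mathbb Z}p(x)e^{|x|/j}\le j\}$ are compact in $\ell^1$ and exhaust the family. Given $q\in\F_j$ and $\eta\in(0,1)$, let $f=(1-\eta)q+\eta\nu$, where $\nu(x)\propto e^{-|x|}$. Then $\kl(q,f)\le-\log(1-\eta)$. We have $p(x)\le je^{-|x|/j}$ on $\F_j$ and $|\log f(x)|=\mathcal O(1+|x|)$. By dominated convergence, $\kl(\cdot,f)$ is continuous on $\F_j$, which gives the required neighbourhood.

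For (iii), take $f=(1-\eta)q+\eta$. Then $\kl(p,f)=H(p)-\int p\log f$ is continuous on $\D_B$, and it is at most $-\log(1-\eta)$ at $p=q$. By the Arzel\`a--Ascoli theorem, the H\"older densities are a countable union of compact subsets of the sets $\D_B$.

Finally, equip $\D_2$ with the $L^1$ norm and the continuous densities with the uniform norm. Both spaces are complete. If either were tame, Pinsker's inequality would cover it by countably many $L^1$-compact sets. By Baire's theorem, one of them would contain a ball of the space. Mixing the centre of the ball with the uniform density gives $q$ and $u>0$ such that $q(x)+u\sin(2\pi kx)$ lies in the ball for every $k\in\mathbb N$. This sequence has no $L^1$-convergent subsequence, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:starve}]
Let $n=\lfloor M\log T\rfloor$ and $E=\{N_i(T)\le n\}$, and fix $\epsilon\in(0,1)$. Let $\uQ$ be $\uP$ with $P_i$ replaced by $Q_i=(1-\epsilon)P_i+\epsilon\delta_y$, where $y$ is so large that arm $i$ is uniquely optimal. Since $Q_i\ge(1-\epsilon)P_i$, we have $\PP_{\uP}[E]\le(1-\epsilon)^{-n}\PP_{\uQ}[E]$. Under $\uQ$, the event $E$ implies $R(T)\ge cT$ for some $c>0$ and all large $T$. Therefore
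\[
\PP_{\uP}[E]\le T^{-M\log(1-\epsilon)-\gamma+o(1)}.
\]
Letting $\epsilon\downarrow0$ proves the first claim. The second follows by taking $i$ suboptimal and $M$ arbitrarily large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
Assume that some arm is suboptimal and that arm $1$ is optimal, and let $\epsilon=\Delta_{\min}/2$. All means and indices refer to the main stacks. Let $Y$ be the number of pairs $(i,n)$ with $\Delta_i>0$ and $U_{i,n}\ge m^*-\epsilon$. If $Y\ge y>0$, one such pair has $n\ge y/K$. So $Y$ has an exponential tail, by \eqref{eq:index}. Let
\[
E_t=\{\hat m_{1,n}<m^*-\epsilon\ \text{ for some }n\ge\max\{1,G(t)\}\}.
\]
Suppose a suboptimal arm $i$ with $n$ samples receives an unforced main pull in round $t$. Its index is then at least that of arm $1$. By \eqref{eq:index}, either $(i,n)$ is counted in $Y$ or $E_t$ occurs. Each arm receives at most $\max_{t\le T}G(t)+1$ forced pulls. Hence the regret of the main rounds is at most
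\begin{equation}\label{eq:decomp}
\Delta\Big(\max_{t\le T}G(t)+1+Y+\sum_{t\le T}\mathbf 1_{E_t}\Big).
\end{equation}

By Chernoff's bound and a union bound, there are $A,b>0$ such that $\PP[\exists\,n\ge x:\hat m_{1,n}<m^*-\epsilon]\le Ae^{-bx}$ for all $x>0$. Thus, for every $M$,
\[
\PP[E_t]\le At^{-bM}+\PP[E_t,\ G(t)\le M\log t].
\]
In case (a), the last term is $t^{-\omega(1)}$. In case (b), independence and $G(t)\ge\log t$ bound it by $At^{-b}\,t^{-\gamma+o(1)}$. Taking $M$ large gives $\PP[E_t]=\mathcal O(t^{-\gamma-b/2})$ in both cases. This is summable, so \eqref{eq:decomp} yields the bound in expectation.

For the tail, pilot and forced pulls contribute a deterministic $o(T)$ to the regret. Let $c'=c/(4\Delta)$. For large $T$, the event $R(T)\ge cT$ implies that $Y\ge c'T$, or that at least $c'T$ of the events $E_t$ with $c'T\le t\le T$ occur. The first has exponentially small probability. The second has probability $\mathcal O(T^{-\gamma})$ by Markov's inequality.
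\end{proof}

\subsection{Tame families}\label{app:tame}

\begin{proof}[Proof of Theorem~\ref{thm:tame}]
Write $\F=\bigcup_j\F_j$, where the sets $\F_j$ are coverable and increasing. Choose finite sets $\mathcal Q_j\subset\Pexp$ such that $\min_{Q\in\mathcal Q_j}\kl(P,Q)\le1/(8Kj)$ for all $P\in\F_j$.

Let $\uP$ be the true instance. For an arm $\ell$ and $\uQ\in\mathcal Q_j^{K-1}$, consider the hybrid instance with law $P_\ell$ at arm $\ell$ and laws $\uQ$ at the other arms. Define
\[
a_s(\ell,j,\uQ)=\PP\Big[\textstyle\sum_{i\ne\ell}N_i(s)\le j\log s\Big],
\]
where the probability is for $\pi$ on the hybrid instance.

\emph{The schedule.} In round $t$, let $s=\lfloor((t-1)/K)^{1/3}\rfloor$. If $s<2$, set $G(t)=g(t)$. Otherwise, let $\ell$ be a most-pulled arm, which has at least $s^3$ samples. Split its first $s^3$ samples into $s^2$ blocks of length $s$. For each $j$, each $\uQ\in\mathcal Q_j^{K-1}$ and each block, simulate $\pi$ for $s$ rounds. The simulation uses the block for arm $\ell$, fresh draws from $\uQ$ for the other arms, and fresh internal randomness.

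Let $\hat a_s(\ell,j,\uQ)$ be the fraction of blocks in which the event defining $a_s$ occurs. Level $j$ is \emph{flagged} if $\hat a_s(\ell,j,\uQ)\ge s^{-1/3}$ for some $\uQ\in\mathcal Q_j^{K-1}$. Let $J(t)$ be the least flagged level, or $\infty$ if there is none, and set
\[
G(t)=\min\big\{g(t),\ \sqrt{J(t)}\,\log t\big\}.
\]
Levels above $\log^2t$ do not affect $G(t)$, so each round needs finitely many simulations.

For the analysis, define $\hat a_s(\ell,j,\uQ)$ from the stack of arm $\ell$ for every $\ell$, whether or not it is the most-pulled arm. Each estimate is an average of $s^2$ independent Bernoulli variables with mean $a_s(\ell,j,\uQ)$. Hoeffding's inequality gives
\begin{equation}\label{eq:mc}
\PP\big[|\hat a_s(\ell,j,\uQ)-a_s(\ell,j,\uQ)|\ge\tfrac12s^{-1/3}\big]\le2\exp(-s^{4/3}/2).
\end{equation}

\emph{Part (i).} Fix $M$. For large $t$, the event $G(t)\le M\log t$ requires a flagged level $j\le M^2$. This involves only finitely many triples $(\ell,j,\uQ)$. For each of them, Lemma~\ref{lem:starve} applied to the hybrid instance gives $a_s\le s^{-1+o(1)}$, which is eventually below $\frac12s^{-1/3}$. By \eqref{eq:mc}, $\PP[G(t)\le M\log t]\le t^{-\omega(1)}$. Part (i) now follows from Lemma~\ref{lem:schedule}(a) and $G\le g$.

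\emph{Part (ii).} Let arm $1$ be the unique optimal arm, and choose $j_0$ such that all other laws lie in $\F_{j_0}$. Define the deterministic level
\[
j(t)=j_0+\Big\lceil\frac{2\,\Reg^\pi_{\uP}(s)}{\Delta_{\min}\log s}\Big\rceil,
\]
and let $E=\{\sum_{i\ne1}N_i(s)\le j(t)\log s\}$. By Markov's inequality, $E$ has probability at least $1/2$ when $\pi$ runs on $\uP$.

Choose $\uQ\in\mathcal Q_{j(t)}^{K-1}$ with $\kl(P_i,Q_i)\le1/(8Kj(t))$ for all $i\ne1$. The event $E$ is determined by the stack of arm $1$, the internal randomness, and the first $\lfloor j(t)\log s\rfloor$ entries of each other stack. The $\kl$ divergence between the laws of these variables under $\uP$ and under the hybrid instance is at most $\frac18\log s$. The binary divergence satisfies $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$, so the data-processing inequality gives
\[
\tfrac12\log\frac1{a_s(1,j(t),\uQ)}\le\tfrac18\log s+\log2,\qquad\text{that is,}\qquad a_s(1,j(t),\uQ)\ge\tfrac14s^{-1/4}.
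\]

Choose $t_0$ such that $\frac14s^{-1/4}\ge\frac32s^{-1/3}$ and $\log t\le4\log s$ for all $t\ge t_0$. For such $t$, we have $J(t)\le j(t)$ unless $\ell\ne1$ or the deviation in \eqref{eq:mc} occurs for $(1,j(t),\uQ)$. If $\ell\ne1$, then $R(t-1)\ge\Delta_{\min}(t-1)/K$, which has probability $t^{-\omega(1)}$ by part (i). Hence $\sum_{t\ge t_0}g(t)\,\PP[J(t)>j(t)]<\infty$, and
\[
\E\Big[\max_{t\le T}G(t)\Big]\le\max_{t_0\le t\le T}\sqrt{j(t)}\,\log t+\mathcal O(1).
\]
Since $\Reg^\pi_{\uP}$ is non-decreasing, for $t_0\le t\le T$ we have
\[
j(t)\log^2t\le(j_0+1)\log^2T+\frac{8}{\Delta_{\min}}\Reg^\pi_{\uP}(T)\log T.
\]
Lemma~\ref{lem:schedule} and the relation $\log T=o(\Reg^\pi_{\uP}(T))$ complete the proof.
\end{proof}

\subsection{Upper bound}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose a set of pilot rounds with $(1+o(1))t/\log t$ elements up to time $t$. Assign these rounds cyclically to $\gamma$ independent copies of $\pi$, each with its own stacks. Before round $t$, copy $r$ has made $s_r(t)=t^{1-o(1)}$ steps. Set
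\[
Z(t)=\max_{r\le\gamma}\ \min_{i\le K}N_i^{(r)}(s_r(t)),\qquad G(t)=\log t+\sqrt{Z(t)\log t}.
\]
Then $G$ is non-decreasing, independent of the main stacks, and at most $\log t+\sqrt{t\log t}$.

If $t$ is large and $G(t)\le M\log t$, every copy $r$ has an arm with at most $2M^2\log s_r(t)$ pulls. By Lemma~\ref{lem:starve} and independence, this has probability at most $t^{-\gamma+o(1)}$. So Lemma~\ref{lem:schedule}(b) applies.

Assume that some arm is suboptimal. The pilot has expected regret at most $\gamma\Reg^\pi_{\uP}(T)$, and $\E Z(T)\le\gamma\Reg^\pi_{\uP}(T)/\Delta_{\min}$. By Jensen's inequality,
\[
\E G(T)\le\log T+\sqrt{\gamma\,\Reg^\pi_{\uP}(T)\log T/\Delta_{\min}}=o\big(\Reg^\pi_{\uP}(T)\big).
\]
Lemma~\ref{lem:schedule} now gives both the regret bound and the tail bound.
\end{proof}

\subsection{Lower bound}\label{app:lower}

We use the following theorem of Kechris and Saint Raymond \citep[Section~21.F]{K95}. An analytic subset of a Polish space $X$ is either contained in a countable union of compact subsets of $X$, or contains a set that is closed in $X$ and homeomorphic to $\mathbb N^{\mathbb N}$.

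Since $\F$ is not tame, Lemma~\ref{lem:examples}(iii) rules out the first alternative for $\F\cap\D_B\subseteq\D_B$, for some $B$. Compact subsets of $\mathbb N^{\mathbb N}$ have empty interior. We therefore obtain a nonempty $L^1$-closed set $\mathcal C\subseteq\F\cap\D_B$ in which no nonempty relatively open set has compact closure. (For $\F=\D_2$, the proof of Lemma~\ref{lem:examples} shows directly that $\mathcal C=\D_2$ works.)

Take a dense sequence in $\mathcal C$ that repeats each of its terms infinitely often. Let $V_j$ be the open ball in $\mathcal C$ of radius $1/j$ around the $j$th term. Every nonempty open subset of $\mathcal C$ contains $V_j$ for infinitely many $j$.

In each $V_j$, choose a sequence $(p_{j,k})_k$ with no $L^1$-convergent subsequence. The set $\D_B$ is weakly compact in $L^2$. Passing to subsequences, we may assume that as $k\to\infty$,
\begin{equation}\label{eq:weak}
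p_{j,k}\to q_j\in\D_B\ \text{ weakly},\qquad H(p_{j,k})\to H(q_j)+\kappa_j
\end{equation}
for some real $\kappa_j$. Since the densities are uniformly bounded, $\int p_{j,k}\psi\to\int q_j\psi$ for every $\psi\in L^1$.

\begin{lemma}[Entropy gaps]\label{lem:gap}
We have $\kappa_j>0$ for every $j$, and $\kappa_j\to0$.
\end{lemma}

\begin{proof}
The function $x\log x-x^2/(2B)$ is convex on $[0,B]$. So $p\mapsto H(p)-\|p\|_2^2/(2B)$ is convex and continuous on $\D_B$, and hence weakly lower semicontinuous. With \eqref{eq:weak}, this gives
\[
2B\kappa_j\ge\limsup_k\big(\|p_{j,k}\|_2^2-\|q_j\|_2^2\big)=\limsup_k\|p_{j,k}-q_j\|_2^2>0.
\]
The $L^1$ norm is also weakly lower semicontinuous, so $\|p_{j,k}-q_j\|_1\le\operatorname{diam}V_j\le2/j$. Uniform continuity of $H$ then gives $\kappa_j\to0$.
\end{proof}

Discarding finitely many $j$, we assume $\kappa_j\le1$ from now on.

\paragraph{The test.} For each pair $(j,k)$, choose $d=d_{j,k}\ge k$ such that averaging $p_{j,k}$ over the $2^d$ dyadic intervals of length $2^{-d}$ changes it by at most $1/(2k)$ in $L^1$. A sample \emph{passes test $(j,k)$} if it lies in $[0,1]$ and its histogram density $\hat p$ on these intervals satisfies
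\begin{equation}\label{eq:test}
\hat p\le2B,\qquad\|\hat p-p_{j,k}\|_1\le1/k.
\end{equation}
Let $\beta_{j,k}(n)$ be the probability that $n$ draws from $p_{j,k}$ fail the test. The test is passed whenever $\hat p$ is uniformly within $1/(2k)$ of its expectation. By Hoeffding's inequality, $\beta_{j,k}(n)$ decays exponentially in $n$.

The next lemma holds for every law, including singular ones. This is what keeps $\pi^\star$ consistent on all of $\Pexp^K$.

\begin{lemma}[False passes]\label{lem:test}
Fix $j$ and any law $Q$ on $\mathbb R$. There is a sequence $\epsilon_k\to0$ such that, for all $k$ and $n$, a sample of $n$ draws from $Q$ passes test $(j,k)$ with probability at most $(n+1)^{2^{d_{j,k}}}e^{-n(\kappa_j-\epsilon_k)}$.
\end{lemma}

\begin{proof}
Let $f_d$ equal $2^dQ(I)$ on each dyadic interval $I$ of length $2^{-d}$. There are at most $(n+1)^{2^d}$ histograms of $n$ points. The probability that the sample lies in $[0,1]$ and has a given histogram $\hat p$ is at most $\exp(-n\int\hat p\log(\hat p/f_d))$. It therefore suffices to show that
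\begin{equation}\label{eq:goal}
\liminf_{k\to\infty}\Big(H(\hat p_k)-\int\hat p_k\log f_{d_{j,k}}\Big)\ge\kappa_j
\end{equation}
whenever each $\hat p_k$ is a density satisfying \eqref{eq:test}.

By \eqref{eq:weak} and \eqref{eq:test}, we have $H(\hat p_k)\to H(q_j)+\kappa_j$, and $\int\hat p_k\psi\to\int q_j\psi$ for all $\psi\in L^1$. The sequence $(f_d)$ is a nonnegative martingale under Lebesgue measure. So $f_d\to f$ almost everywhere, with $\int f\le1$. For $\eta>0$, the functions $\log(f_d+\eta)$ are bounded in $L^2$, and hence converge to $\log(f+\eta)$ in $L^1$. Since $\hat p_k\le2B$ and $d_{j,k}\to\infty$,
\[
\limsup_k\int\hat p_k\log f_{d_{j,k}}\le\int q_j\log(f+\eta)\le H(q_j)+\log(1+\eta),
\]
where the last step is Jensen's inequality. Letting $\eta\downarrow0$ proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the policy.} Enumerate the pairs $(j,k)$ by $m=1,2,\dots$. The $m$th pair is assigned the epoch $t_m\le t<t_{m+1}$. Let $T_m=\lceil\exp(\log^2t_m)\rceil$. We choose $t_m\ge3$ inductively, with $t_m>\phi(T_{m-1})$ for $m\ge2$, and so large that
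\begin{gather}
\kappa_j^{-1}\log t\le g(t)/2\quad\text{for all }t\ge t_m,\label{eq:c1}\\
(n+1)^{2^{d_{j,k}}}\le e^{n/k}\quad\text{for all }n\ge\log t_m,\label{eq:c2}\\
\sum_{n\ge\log t_m}n^2\beta_{j,k}(n)\le1.\label{eq:c3}
\end{gather}
The window $W_{j,k}=[T_m,\phi(T_m)]$ then lies inside the epoch of $(j,k)$.

Before $t_1$, there is no pilot and $G(t)=g(t)/2$. During the epoch of $(j,k)$, let $n(t)=\lceil\kappa_j^{-1}\log t\rceil$. Round $t$ is a pilot round, and pulls arm $2$, if fewer than $n(t)$ pilot samples have been collected so far. Set
\[
G(t)=\begin{cases}\kappa_j^{-1/2}\log t&\text{if the first $n(t)$ entries of the pilot stack pass test $(j,k)$,}\\ g(t)/2&\text{otherwise.}\end{cases}
\]
The pilot rounds are deterministic, and the required entries are available in every main round. By \eqref{eq:c1}, there are at most $g(T)/2+1$ pilot rounds up to time $T$, and $\log t\le G(t)\le g(t)/2$ for $t\ge t_1$.

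\emph{Step 2: part (i).} Fix an instance and $M$. For large $t$, the event $G(t)\le M\log t$ requires a passed test in an epoch with $\kappa_j\ge M^{-2}$. Only finitely many $j$ qualify, by Lemma~\ref{lem:gap}, so $k\to\infty$ along these epochs. Lemma~\ref{lem:test} and \eqref{eq:c2} bound the probability of a pass by $e^{-n(t)(\kappa_j-o(1))}\le t^{-1+o(1)}$. Thus Lemma~\ref{lem:schedule}(b) applies with $\gamma=1$. The main rounds and the pilot rounds each cost at most $\Delta g(T)/2+\mathcal O(1)$, which proves (i).

\emph{Step 3: the regret of $\pi^\star$ in a window.} Fix $p_0\in\F$. For $p\in\D_B$, let $\uP(p)$ be the instance in which arm $1$ always pays $2$, arm $2$ has density $p$, and any further arms have density $p_0$. All suboptimal gaps lie in $[1,2]$. By \eqref{eq:index}, every unforced main pull goes to arm $1$.

Take $p=p_{j,k}$ and $T\in W_{j,k}$. Before this epoch, $G(t)$ and $n(t)-1$ are at most $\log^2t_m\le\log T$. So there are at most $\kappa_j^{-1}\log T+1$ pilot pulls by time $T$. If the test fails in a round $t$ of this epoch, then $G(t)\le\log^2t\le n(t)^2$. By \eqref{eq:c3}, $\E[\max_{t\le T}G(t)]\le\kappa_j^{-1/2}\log T+1$. Using $\Delta\le2K\Delta_2$, we obtain
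\begin{equation}\label{eq:star}
\Reg^{\pi^\star}_{\uP(p_{j,k})}(T)\le\Delta_2\Big(\frac{\log T}{\kappa_j}+1\Big)+\Delta\Big(\frac{\log T}{\sqrt{\kappa_j}}+2\Big)\le\big(1+7K\sqrt{\kappa_j}\big)\frac{\Delta_2\log T}{\kappa_j}.
\end{equation}

\emph{Step 4: the regret of a competitor.} Let $\pi'$ be $\gamma$-reliable with $\gamma<\infty$. Fix $j$ and $\delta>0$. Let $f=(1-\eta)q_j+\eta$, with $\eta>0$ so small that $\kl(q_j,f)<\delta\kappa_j$. Since $\log f$ is bounded, \eqref{eq:weak} gives
\[
\kl(p_{j,k},f)=H(p_{j,k})-\int p_{j,k}\log f\ \longrightarrow\ \kappa_j+\kl(q_j,f).
\]
Hence $\kl(p_{j,k},f)\le(1+\delta)\kappa_j$ for all $k\ge k_0$, for some $k_0$. Because $x\log^2x$ is bounded on $[0,B]$, the variance of $\log(p_{j,k}/f)$ under $p_{j,k}$ is bounded uniformly in $k$. Let
\[
n=\Big\lfloor\frac{\gamma\log T}{(1+3\delta)\kappa_j}\Big\rfloor,\qquad L_n=\sum_{s\le n}\log\frac{p_{j,k}(X_{2,s})}{f(X_{2,s})}.
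\]
Changing the law of the first $n$ entries of the stack of arm $2$ yields
\[
\PP_{\uP(p_{j,k})}[N_2(T)\le n]\le e^{(1+2\delta)\kappa_jn}\,\PP_{\uP(f)}[N_2(T)\le n]+\PP_{\uP(p_{j,k})}[L_n>(1+2\delta)\kappa_jn].
\]
The instance $\uP(f)$ does not depend on $k$. By Lemma~\ref{lem:starve}, the first term is at most $T^{-\gamma\delta/(1+3\delta)+o(1)}$. By Chebyshev's inequality, the second is $\mathcal O(1/n)$, uniformly in $k\ge k_0$. So, as $T\to\infty$ and uniformly in $k\ge k_0$,
\[
\Reg^{\pi'}_{\uP(p_{j,k})}(T)\ge(1-o(1))\frac{\gamma\,\Delta_2\log T}{(1+3\delta)\kappa_j}.
\]
The windows $W_{j,k}$ move to infinity with $k$. Dividing by \eqref{eq:star} and letting $\delta\downarrow0$, we conclude that
\begin{equation}\label{eq:ratio}
\liminf_{k\to\infty}\ \min_{T\in W_{j,k}}\ \frac{\Reg^{\pi'}_{\uP(p_{j,k})}(T)}{\Reg^{\pi^\star}_{\uP(p_{j,k})}(T)}\ \ge\ \frac{\gamma}{1+7K\sqrt{\kappa_j}}.
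\end{equation}
A reliable policy is $\gamma$-reliable for every finite $\gamma$, so \eqref{eq:ratio} also holds for $\gamma=\infty$.

\emph{Step 5: a single instance.} For rational $a\in(0,\gamma)$ and $N\in\mathbb N$, let $O_{a,N}$ be the set of $p\in\mathcal C$ for which there is $T\ge N$ such that
\[
\Reg^{\pi'}_{\uP(p)}(T')>a\,\Reg^{\pi^\star}_{\uP(p)}(T')\qquad\text{for all }T'\in[T,\phi(T)].
\]
For any policy, replacing $p$ by $p'$ changes each $\E N_i(T')$ by at most $(T')^2\|p-p'\|_1$, and changes $\Delta_2$ by at most $\|p-p'\|_1$. So both sides are continuous in $p$, and $O_{a,N}$ is open in $\mathcal C$.

It is also dense. Any nonempty open subset of $\mathcal C$ contains some $V_j$ with $j$ so large that $\gamma/(1+7K\sqrt{\kappa_j})>a$. By \eqref{eq:ratio}, $p_{j,k}\in O_{a,N}$ for all large $k$.

Since $\mathcal C$ is complete, Baire's theorem gives a density $p$ that belongs to every $O_{a,N}$. The instance $\uP(p)\in\I(\F)$ satisfies (ii).
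\end{proof}

\subsection{The loss cannot hold at all horizons}\label{app:liminf}

\begin{proof}[Proof of Proposition~\ref{prop:liminf}]
For $s\ge2$, let $h_s(p)=\Reg^\pi_{\uP}(s)/\log s$, where $P_2=p$. Each $\E N_i(s)$ is the integral of a fixed bounded function against $p^{\otimes s}$. If $p_k\to p$ weakly in $\D_B$, then $p_k^{\otimes s}\to p^{\otimes s}$ weakly: this is clear for product test functions, and their span is dense. So $h_s$ is continuous on $\D_B$ in the weak topology, which is compact and metrizable there.

By Lemma~\ref{lem:starve}, the functions $\max_{2\le s\le t}h_s$ increase to infinity pointwise. By Dini's theorem, $w(t)=\min_p\max_{2\le s\le t}h_s(p)$ increases to infinity as well. Run \elf{} with the schedule $\min\{\sqrt{w(t)},\log t\}\log t$.

Fix $p$. For each $t$, there is $s_t\le t$ with $h_{s_t}(p)\ge w(t)$, and necessarily $s_t\to\infty$. By Lemma~\ref{lem:schedule}, the regret of \elf{} at horizon $s_t$ is at most $\Delta\sqrt{w(t)}\log s_t+\mathcal O(1)$. The regret of $\pi$ is at least $w(t)\log s_t$, so the ratio tends to zero along $(s_t)$.
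\end{proof}

\end{document}
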